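\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\ud{\mathrm d}
\def\e{\mathrm e}
\def\E{\mathbb E}
\def\cL{\mathcal L}
\def\cG{\mathcal G}
\def\cA{\mathcal A}
\def\cP{\mathcal P}
\def\cK{\mathcal K}

\title{Markov perfect equilibria for strategic sustainable investment with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the nonzero-sum game of De Angelis, Graciani Rodrigues and Tankov between an investor, who adds capital irreversibly, and a firm, which abates emissions at a bounded rate. They solved the game without noise and treated the diffusive case by a verification theorem and numerics. For a class of smooth profit functions with bounded elasticities, which contains their Cobb--Douglas benchmark, we prove that the diffusive game has a Markov perfect equilibrium with two smooth boundaries in each of two regimes. In the first, the volatility is arbitrary and the deterministic investment boundary is sufficiently large relative to cumulative abatement. In the second, the volatility is small, the drift is negative, initial abatement is bounded away from zero, and an explicit inequality holds. In the second regime, under the monotonicity assumption of the original paper, both boundaries converge to the deterministic ones as the noise vanishes. If the inequality is reversed, the deterministic boundaries need not be Markov perfect.
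\end{abstract}

\maketitle

\section{Introduction}

A firm whose managers care only about profits may still pay for emission abatement, if this attracts capital from investors who value it. De Angelis, Graciani Rodrigues and Tankov \cite{DGT} describe this mechanism by a game whose state consists of the firm's cumulative abatement spending $R$ and its production capacity $X$. When the volatility $\sigma$ of $X$ is zero, their main theorem gives an equilibrium with two boundaries, which we call $a_0<b_0$. The firm abates at full speed below $b_0(R)$, and the investor keeps $X$ above $a_0(R)$. For $\sigma>0$ they show that a sufficiently regular solution of a Hamilton--Jacobi--Bellman (HJB) system would give an equilibrium, and they observe two boundaries numerically. They leave open whether such an equilibrium exists and whether it approaches the deterministic one as $\sigma\to0$.

We answer both questions under the following restrictions. The investor's profit function has bounded elasticities, and the firm's is smooth, convex and Lipschitz (Assumption \ref{ass}). Theorem \ref{thm:main} then provides a solution of the HJB system and a Markov perfect equilibrium with smooth boundaries $a<a_0<b$, for initial abatement $r>r_0$, in two regimes.
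\begin{itemize}
\item The volatility is arbitrary and $a_0(r)/r$ is large enough. For Cobb--Douglas profits with increasing returns this covers all parameter values when $r_0$ is large. It allows $r_0=0$ when the cost of investment is small.
\item The volatility is small, the drift is negative, $r_0>0$, and a unit of abatement is worth more to the investor than the capacity that it consumes.
\end{itemize}
In the second regime, under the monotonicity assumption of \cite{DGT}, Theorem \ref{thm:limit} recovers the equilibrium of \cite[Theorem 1(ii)]{DGT} in the limit $\sigma\to0$. We do not prove uniqueness of the equilibrium or monotonicity of $b$.

Noise changes the nature of the problem. Without it, the investor's best response to any abatement path is reflection at $a_0$, so the two problems can be solved in turn. With it, each boundary depends on the whole future of the other. Moreover, an investor who faces a feedback rule can delay abatement by investing, so her problem need not be concave.

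Our proof has three ingredients. First, the firm's best response to \emph{any} continuous nondecreasing investment boundary of polynomial growth is governed by a single threshold. Second, a first-order differential transform turns the firm's degenerate Bellman equation into an obstacle problem, which gives smoothness of that threshold. Third, we split the investor's problem into two overlapping regions and show that the influence of $b$ on $a$ is too weak to destroy the monotonicity of $a$. A fixed point theorem closes the argument.

\subsection{Review of literature}
The closest work is \cite{DGT}, from which we take the model, the HJB system and the deterministic solution. We know of no earlier existence result for this system with $\sigma>0$. Nonzero-sum games with singular or impulse controls and a one-dimensional state are studied in \cite{DF,FK,Kwon}. Feedback equilibria of a two-firm dividend game are constructed in \cite{DGV}, and open-loop equilibria of submodular games in \cite{DiF}. For a capacity game with several state variables, \cite{PPV} obtains equilibria conditionally on the solvability of an HJB system. None of these results applies to the present game.

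Several of our tools come from elsewhere. The firm's equation, once differentiated, resembles the elliptic--parabolic equations of partially saturated flow \cite{BH}, and our transform is in the spirit of those of Baiocchi and Duvaut \cite{Fr}. The overlapping regions follow Schwarz's alternating method. For regularity of the boundaries we adapt a comparison argument of the type used in \cite{CPS} and the bootstrap of \cite{Sch}. The closed-loop dynamics is solved with the transformation of Leobacher and Sz\"olgyenyi \cite{LS}.

\subsection{Structure of the paper}
Section \ref{sec:model} contains the model and the results. Section \ref{sec:firm} solves the firm's problem for a given investment boundary. Theorem \ref{thm:main} is proved in Section \ref{sec:eq}, and the zero-noise limit is treated in Section \ref{sec:limit}. Section \ref{sec:concl} concludes. The appendix proves a regularity lemma used for both boundaries.

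\section{Model formulation and main results}\label{sec:model}

\subsection{Model formulation}
Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The firm's controls $\eta\in\cA_F$ are the progressively measurable processes with values in $[0,\eta_{\max}]$. The investor's controls $\nu\in\cA_I$ are the adapted, c\`adl\`ag, nondecreasing processes with $\nu_{0-}=0$ and $\E\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t<\infty$. The state is
\[
R_t=r+\int_0^t\eta_s\ud s,\qquad X_t=x+\int_0^t(\mu X_s-\eta_s)\ud s+\int_0^t\sigma X_s\ud B_s+\nu_t .
\]
With $\alpha>0$, the players maximize
\[
\mathcal J^F(\eta,\nu)=\E\int_0^\infty\e^{-\bar\rho t}\pi(X_t)\ud t,\qquad
\mathcal J^I(\eta,\nu)=\E\int_{[0,\infty)}\e^{-\rho t}\big(\Pi(R_t,X_t)\ud t-\alpha\,\ud\nu_t\big).
\]

\begin{assumption}\label{ass}
We have $\rho,\bar\rho>\max(\mu,0)$. The functions $\Pi$ and $\pi$ are continuous for $r,x\ge0$, and smooth and positive for $r,x>0$. For some $N>1$:
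\begin{itemize}
\item[(i)] each of $r\Pi_r$, $x\Pi_x$, $rx\Pi_{rx}$, $-x^2\Pi_{xx}$ lies in $[\Pi/N,N\Pi]$, and $|x^3\Pi_{xxx}|+|rx^2\Pi_{rxx}|\le N\Pi$;
\item[(ii)] $1/N\le\pi'\le N$ and $0\le x\pi''\le N$.
\end{itemize}
\end{assumption}

Set $\delta=\rho-\mu$. The deterministic investment boundary is defined by $\Pi_x(r,a_0(r))=\alpha\delta$.

Given a continuous nondecreasing function $a>0$ and $\eta\in\cA_F$, let $\nu^a[\eta]$ be the Skorokhod reflection that keeps $X\ge a(R)$. With $Y_t=\exp((\mu-\sigma^2/2)t+\sigma B_t)$ and $I_t=\int_0^t\eta_sY_s^{-1}\ud s$, the reflected process is
\begin{equation}\label{eq:refl}
X_t=Y_t\max\Big\{x-I_t,\ \sup_{s\le t}\big(a(R_s)Y_s^{-1}-I_t+I_s\big)\Big\}.
\end{equation}
Given a function $b$, the firm's feedback rule is
\begin{equation}\label{eq:fb}
\eta_t=\eta_{\max}1_{\{X_t<b(R_t)\}},\qquad \ud t\otimes\ud\mathbb P\text{-a.e.}
\end{equation}
Since $R$ never decreases, the set $\mathcal S=(r_0,\infty)\times(0,\infty)$ is a natural state space for any $r_0\ge0$.

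\begin{definition}\label{def}
The pair $(a,b)$ is a Markov perfect equilibrium on $\mathcal S$ if, from every $(r,x)\in\mathcal S$:
\begin{itemize}
\item[(a)] there is a unique $\eta^*\in\cA_F$, up to null sets, which satisfies \eqref{eq:fb} together with $\nu^*=\nu^a[\eta^*]$, and $\nu^*\in\cA_I$;
\item[(b)] $\mathcal J^F(\eta,\nu^a[\eta])\le\mathcal J^F(\eta^*,\nu^*)$ for all $\eta\in\cA_F$;
\item[(c)] $\mathcal J^I(\eta,\nu)\le\mathcal J^I(\eta^*,\nu^*)$ for all $(\eta,\nu)\in\cA_F\times\cA_I$ satisfying \eqref{eq:fb} and $X\ge0$.
\end{itemize}
The equilibrium payoffs of the firm and the investor are denoted by $w(r,x)$ and $v(r,x)$.
\end{definition}

Thus each player may deviate to any control, while the opponent's rule reacts to the deviation.

\subsection{Main results, part 1: equilibrium with noise}
Let $\cL=\frac12\sigma^2x^2\partial_{xx}+\mu x\partial_x$ and $D=\partial_r-\partial_x$.

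\begin{theorem}[\bf Equilibrium with noise]\label{thm:main}
Let Assumption \ref{ass} hold, together with one of the following conditions.
\begin{itemize}
\item[(A)] $\sigma>0$, $r_0\ge0$, and $a_0(r)\ge Kr$ for all $r\ge\max(r_0,\eta_{\max})$, where $K$ is a sufficiently large constant depending only on $N,\mu,\sigma,\rho,\bar\rho$.
\item[(B)] $\mu<0$, $r_0>0$,
\begin{equation}\label{eq:B}
\inf_{r>r_0}\Pi_r(r,a_0(r))>\alpha\rho,
\end{equation}
and $0<\sigma\le\sigma_0$, where $\sigma_0>0$ is sufficiently small depending on the other data.
\end{itemize}
Then there is a Markov perfect equilibrium $(a,b)$ on $\mathcal S$ with
\[
a,b\in C^\infty(r_0,\infty),\qquad a'>0,\qquad 0<a<a_0<b .
\]
The payoff $w$ is $C^{1,2}$ on $\{x>a(r)\}$, where $Dw$ has the sign of $b(r)-x$ and
\begin{equation}\label{eq:w}
(\cL-\bar\rho)w+\eta_{\max}(Dw)^++\pi=0,\qquad w_x(r,a(r)+)=0 .
\end{equation}
The payoff $v$ is $C^1$ on $\mathcal S$, with $v_{xx}$ locally bounded. Off the graph of $b$, $v_{xx}$ is continuous and
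\begin{equation}\label{eq:v}
\max\big\{(\cL-\rho)v+\eta_{\max}1_{\{x<b(r)\}}Dv+\Pi,\ v_x-\alpha\big\}=0 .
\end{equation}
Moreover, $\{v_x=\alpha\}=\{x\le a(r)\}$.
\end{theorem}

Equations \eqref{eq:w}--\eqref{eq:v} are the HJB system of \cite{DGT}. They force $v_{xx}$ to jump across $b$ wherever $Dv\neq0$ there. The verification theorem of \cite{DGT} assumes $v\in C^{1,2}$, so we verify optimality directly.

\begin{corollary}
Let $\pi(x)=x$ and $\Pi(r,x)=x^\beta r^\gamma$, with $\beta,\gamma\in(0,1)$, $\beta+\gamma\ge1$, $\rho,\bar\rho>\max(\mu,0)$ and $\sigma>0$. The conclusions of Theorem \ref{thm:main} hold in each of these cases:
\begin{itemize}
\item[(i)] $\beta+\gamma>1$ and $r_0$ is large enough;
\item[(ii)] $r_0=0$ and $\alpha$ is small enough;
\item[(iii)] $\mu<0$, $r_0>0$, $a_0(r_0)/r_0>\beta\rho/(\gamma\delta)$, and $\sigma$ is small enough.
\end{itemize}
\end{corollary}
\begin{proof}
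Here $a_0(r)=(\beta r^\gamma/(\alpha\delta))^{1/(1-\beta)}$ and $\Pi_r(r,a_0(r))=\alpha\gamma\delta a_0(r)/(\beta r)$.
\end{proof}

For the deterministic example of \cite{DGT} with $\rho=0.3$, $\mu=-0.0741$, $\beta=0.5$, $\gamma=0.55$ and $\alpha=1$, the inequality in (iii) holds for $r_0\ge1.3\cdot10^{-4}$.

\subsection{Main results, part 2: zero-noise limit}
Suppose that Assumption \ref{ass} holds, $\mu<0$, and
\begin{equation}\label{eq:mono}
r\mapsto\pi'(a_0(r))a_0'(r)\quad\text{is nondecreasing.}
\end{equation}
Then \cite[Theorem 1(ii)]{DGT} applies to the game with $\sigma=0$. Let $b_0$ be its abatement boundary and $w_0$ the firm's equilibrium payoff.

\begin{theorem}[\bf Zero-noise limit]\label{thm:limit}
In case {\rm(B)}, the equilibria $(a^\sigma,b^\sigma)$ constructed in Theorem \ref{thm:main} satisfy $a^\sigma/a_0\to1$ uniformly on $(r_0,\infty)$ as $\sigma\to0$. If \eqref{eq:mono} holds, then also $b^\sigma\to b_0$ and $w^\sigma\to w_0$ locally uniformly.
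\end{theorem}

Condition \eqref{eq:B} compares the capitalized value $\Pi_r/\rho$ of a unit of abatement with the cost $\alpha$ of replacing a unit of capacity. The next result shows what can go wrong when it is reversed.

\begin{proposition}\label{prop:ex}
Let $\sigma=0$, $\mu<0$, $\pi(x)=x$ and $\Pi(r,x)=x^\beta r^{1-\beta}$. Suppose that the constant $\Pi_r(r,a_0(r))$ is smaller than $\alpha\rho$. For every $r>0$ and all sufficiently large $\bar\rho$, the pair $(a_0,b_0)$ violates Definition \ref{def}{\rm(c)} at $(r,x)$ for $x$ slightly above $b_0(r)$.
\end{proposition}

\begin{remark}
This does not contradict \cite[Theorem 1]{DGT}, whose proof lets the investor optimize against a fixed abatement path. It does show that the bound $v_x\le\alpha$ in \cite[Corollary 4]{DGT} needs an additional hypothesis; see the end of Section \ref{sec:limit}.
\end{remark}

\subsection{Conventions}
Replacing $\Pi$ by $\Pi(\eta_{\max}r,\eta_{\max}x)/(\alpha\eta_{\max})$ and $\pi$ by $\pi(\eta_{\max}x)/\eta_{\max}$ preserves all hypotheses and the constants $N,K$. We therefore take $\alpha=\eta_{\max}=1$.

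Let $\theta=x\partial_x$. It commutes with $\cL$, and $\theta D=D\theta+\partial_x$. There are $m,\bar m>0$ and $n,\bar n>1$ with
\[
\cL-\rho=\tfrac{\sigma^2}2(\theta+m)(\theta-n),\qquad \cL-\bar\rho=\tfrac{\sigma^2}2(\theta+\bar m)(\theta-\bar n).
\]
Put $\cG=\cL-\rho+D$. Then $\partial_x\cG=\cA\partial_x$, where
\[
\cA=\tfrac{\sigma^2}2(\theta+m+1)(\theta-n+1)+D=\tfrac{\sigma^2}2x^2\partial_{xx}+(\mu+\sigma^2)x\partial_x-\delta+D .
\]
These operators are parabolic, with $-r$ as time. The space $W^{1,2}_p$ refers to one derivative in $r$ and two in $x$. We use the classical linear theory in \cite{Li}: maximum principles, Hopf's lemma, $W^{1,2}_p$ and Schauder estimates, and solvability of oblique derivative problems. For bounded functions, the maximum principle for $\cA$ or $\cA+\delta/4$ needs no condition at $r=\infty$, because $\e^{\delta r/2}$ is a supersolution.

\section{The firm's best response}\label{sec:firm}

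In this section $\sigma>0$ is arbitrary, and $a:(r_0,\infty)\to(0,\infty)$ is continuous, nondecreasing and of polynomial growth. Define
\[
w(r,x)=\sup_{\eta\in\cA_F}\mathcal J^F(\eta,\nu^a[\eta]),\qquad W(x)=\E\int_0^\infty\e^{-\bar\rho t}\pi(xY_t)\ud t .
\]
Let $Y^*_t=\sup_{s\le t}Y_t/Y_s$. By time reversal and Doob's inequality, $\E Y_t^*\le C\e^{\mu't}$ for any $\mu'>\max(\mu,0)$. Formula \eqref{eq:refl} gives
\begin{equation}\label{eq:Xbd}
X_t\le\max\{xY_t,\,Y_t^*a(R_t)\}.
\end{equation}
It also shows that $w$ is nondecreasing in $r$ and convex in $x$, with $0\le w_x\le N/(\bar\rho-\mu)$. The difference $w-W$ is positive (take $\eta=0$) and bounded by a polynomial in $r$. Finally, $w$ is jointly continuous in $(r,x,a)$, for locally uniform convergence of $a$ under a common polynomial bound.

\begin{proposition}\label{prop:firm}
There is a continuous function $b\ge a$ on $(r_0,\infty)$ with these properties.
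\begin{itemize}
\item[(i)] On $\{x>a(r)\}$, $w$ is locally Lipschitz and $\{Dw>0\}=\{x<b(r)\}$ up to a null set.
\item[(ii)] If $a_i\to a$ in the above sense, then $b_i\to b$ locally uniformly.
\item[(iii)] If $b>a$ on $(r_*,\infty)$, then $b$ is smooth there. For $r>r_*$, the function $w$ has the properties stated in Theorem \ref{thm:main}, and {\rm(a)}, {\rm(b)} of Definition \ref{def} hold.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: regularization.} Work on $r\ge r'$ for a fixed $r'>r_0$. Approximate $a$ in the above sense by smooth nondecreasing functions $a^\varepsilon\ge a(r')/2$ that are constant for $r\ge T_\varepsilon$. Let
\[
H(y)=\varepsilon y+\tfrac{1-\varepsilon}2\big(y+\sqrt{y^2+\varepsilon^2}\big)=\max_{\varepsilon\le\eta\le1}\big\{\eta y+\varepsilon\sqrt{(\eta-\varepsilon)(1-\eta)}\big\},
\]
and consider
\begin{equation}\label{eq:reg}
(\cL-\bar\rho)w^\varepsilon+H(Dw^\varepsilon)+\pi=0\quad\text{for }x>a^\varepsilon(r),\qquad w_x^\varepsilon(r,a^\varepsilon(r))=0 .
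\end{equation}
In the variable $\log(x/a^\varepsilon(r))$, this is a Neumann problem on a half-line for $w^\varepsilon-W$. The equation is a smooth, uniformly parabolic Bellman equation with bounded coefficients. Its source $W'$ has three bounded derivatives in that variable. By classical theory \cite[Ch.~XIV]{Li}, it has a smooth solution, independent of $r$ for $r\ge T_\varepsilon$, for which $w^\varepsilon-W$, $w^\varepsilon_r$, $\theta w^\varepsilon_r$ and $xw^\varepsilon_{xx}$ are bounded.

By It\^o's formula, $w^\varepsilon$ is the value of the control problem with reflection at $a^\varepsilon$, controls in $[\varepsilon,1]$, and the extra reward appearing in $H$. Hence \eqref{eq:refl} gives
\[
w^\varepsilon_r\ge0,\qquad w^\varepsilon_{xx}\ge0,\qquad 0\le w_x^\varepsilon\le N/(\bar\rho-\mu),
\]
and $w^\varepsilon\to w$ locally uniformly.

\emph{Step 2: estimates.} Write $p=w^\varepsilon_r$, $h=Dw^\varepsilon$ and $\eta=H'(h)$. Since $H(h)\ge h$,
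\[
\tfrac12\sigma^2x^2w^\varepsilon_{xx}+p\le\bar\rho w^\varepsilon+(1-\mu x)w_x^\varepsilon .
\]
So $p$ and $w^\varepsilon_{xx}$ are bounded on bounded sets, uniformly in $\varepsilon$, and $p$ grows at most polynomially along $x=a^\varepsilon(r)$. Differentiating \eqref{eq:reg} gives $(\cL-\bar\rho+\eta D)p=0$. For a small $\kappa>0$ independent of $\varepsilon$, the function $\e^{\bar\rho r/2}x^{-\kappa}$ is a supersolution. Thus, uniformly in $\varepsilon$,
\begin{equation}\label{eq:pdecay}
0\le p\le C\e^{\bar\rho r/2}x^{-\kappa}.
\end{equation}

We claim that $J=\theta p\le0$. The equation for $p$ yields
\begin{gather*}
(\cL-\bar\rho+\eta D)J+\eta J/x+H''(h)(J-xw^\varepsilon_{xx})Dp=0,\\
\eta Dp=\bar\rho p-\tfrac{\sigma^2}2\theta J-(\mu-\tfrac{\sigma^2}2)J .
\end{gather*}
Substituting the second identity into the first, we find
\[
(\cL+\eta D)J+B_1\theta J+B_0J=\bar\rho\,p\,H''(h)\,xw^\varepsilon_{xx}/\eta\ \ge0,
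\]
where $B_0,B_1$ are bounded for fixed $\varepsilon$. We have $J=0$ for $r\ge T_\varepsilon$, and $p_x=-(a^\varepsilon)'w^\varepsilon_{xx}\le0$ on the boundary. The maximum principle proves the claim.

Applying $D$ to \eqref{eq:reg} gives
\[
(\cL-\bar\rho)h+D(H(h))=\sigma^2xw^\varepsilon_{xx}+\mu w_x^\varepsilon+\pi'.
\]
Multiply by $h$ times the square of a cutoff function and integrate by parts, using $hD(H(h))=D\int_0^hyH'(y)\ud y$. This bounds $h_x$, and hence $w^\varepsilon_{rx}$, in $L^2_{\rm loc}$ uniformly in $\varepsilon$.

\emph{Step 3: the threshold.} All these bounds pass to $w$. By stability, $w$ is a viscosity solution of the equation in \eqref{eq:w}. Being locally in $W^{1,2}_\infty$, it solves the equation a.e. The bound on $w_{xx}^\varepsilon$ gives the boundary condition.

From now on $h=Dw$. For a.e.\ $r$, both $w_r$ and $h$ are nonincreasing in $x$. By convexity and $w\ge W$, the derivative $w_x$ is bounded away from zero for large $x$. So \eqref{eq:pdecay} gives $h<0$ for large $x$, locally uniformly in $r$. Define
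\[
q=(\theta+\bar m)(w-W),\qquad Q=x^{-\bar n}q .
\]
Since $w$ is convex and $C^1$ in $x$, the functions $w_x$ and $Q$ are jointly continuous in $(r,x,a)$. The equation reads $\frac{\sigma^2}2(\theta-\bar n)q=-h^+$, and $q=O(x)$. Hence
\begin{equation}\label{eq:Q}
Q(r,x)=\frac2{\sigma^2}\int_x^\infty y^{-\bar n-1}h^+(r,y)\ud y\qquad\text{for a.e.\ }r .
\end{equation}
By continuity, every $Q(r,\cdot)$ is nonnegative, nonincreasing, convex and eventually zero. Set
\[
b(r)=\min\{x\ge a(r):Q(r,x)=0\}.
\]
Then (i) holds, and $b$ is lower semicontinuous in $(r,a)$. On $[b(r),\infty)$ the function $w-W$ is a positive multiple of $x^{-\bar m}$, so $w$ is strictly convex there.

For $y<x'<b(r)$ and a.e.\ $r$ we have $h(r,y)\ge h(r,y)-h(r,x')\ge w_x(r,x')-w_x(r,y)$. Therefore
\begin{equation}\label{eq:nondeg}
Q(r,x)\ge\frac2{\sigma^2}\int_x^{x'}y^{-\bar n-1}\big(w_x(r,x')-w_x(r,y)\big)\ud y,\qquad a(r)<x<x'<b(r).
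\end{equation}
Lower semicontinuity of $b$ extends this to every $r$. Suppose that $(r_i,a_i)\to(r,a)$ and $b_i(r_i)>x'>x>b(r)$. Passing to the limit in \eqref{eq:nondeg} and using strict convexity gives $Q(r,x)>0$, a contradiction. So $b$ is continuous in $(r,a)$, which also proves (ii).

\emph{Step 4: smoothness.} Put $z=w-W$. By Step 2 and \eqref{eq:Q}, $q\in W^{1,2}_{2,\rm loc}$. We have
\[
(\cL-\bar\rho)q+(\theta+\bar m)h^+=0,\qquad(\theta+\bar m)h=D(\theta+\bar m)w+w_x,\qquad z_x=(q-\bar mz)/x .
\]
Since $Dq=0$ a.e.\ on $\{q=0\}$, these identities give the obstacle equation
\[
(\cL-\bar\rho+D+1/x)q=\big(xW''+\bar mW'+\bar mz/x\big)1_{\{q>0\}} .
\]
The function $F=x^{-\bar n}(xW''+\bar mW'+\bar mz/x)$ is positive and locally Lipschitz. On $\{Q>0\}$ we have $z_r=W'+z_x-\frac{\sigma^2}2x^{\bar n+1}Q_x$. So $F_r$ and $F_x$ are smooth functions of $(x,F,Q,Q_x)$ there.

Where $b>a$, Lemma \ref{lem:reg} in the appendix now applies to $Q$. It shows that $b$ is smooth and that $w$ is smooth on $\{a<x\le b\}$. On $\{x\ge b\}$ it is smooth by its explicit form. As $w$ and $w_x$ match across $b$, so does $w_r$. Then $h=0$ on $b$, and $w_{xx}$ is continuous by the equation. Convexity of $Q$ gives $h>0$ below $b$, and strict convexity of $w$ gives $h<0$ above $b$.

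\emph{Step 5: closed-loop dynamics and optimality.} Away from the graph of $b$, the rule \eqref{eq:fb} is locally constant and \eqref{eq:refl} gives the unique solution. Near the graph there is no reflection, and $Z=X-b(R)$ must satisfy
\[
\ud R=1_{\{Z<0\}}\ud t,\qquad \ud Z=\big(\mu X-(1+b'(R))1_{\{Z<0\}}\big)\ud t+\sigma X\ud B .
\]
Following \cite{LS}, let $j(r,y)=(y^-)^2/(\sigma b(r))^2$. The generator of this system maps $j$ to $1_{\{y<0\}}$ plus a locally Lipschitz function. The map
\[
(r,y)\mapsto\big(r-j,\ y+(1+b'(r))j\big)
\]
is a local $C^{1,1}$ diffeomorphism near $y=0$. It fixes that line, is smooth on each side, and turns the system into an SDE with locally Lipschitz coefficients. It\^o's formula applies to this map and to its inverse, since by the occupation time formula the second coordinate spends no time at $0$. Hence there is a unique local strong solution. By \eqref{eq:refl}, solutions have limits in $\mathcal S$ at finite times, so the local solutions join into a global one.

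Integration by parts gives
\[
\E\int_{[0,T]}\e^{-\rho t}\ud\nu^*_t=\e^{-\rho T}\E X_T-x+\E\int_0^T\e^{-\rho t}(\delta X_t+\eta^*_t)\ud t,
\]
so $\nu^*\in\cA_I$ by \eqref{eq:Xbd}. This proves (a).

Along this solution, apply It\^o's formula to $\e^{-\bar\rho t}w(R_t,X_t+\varepsilon)$ and let $\varepsilon\to0$. The boundary condition removes the reflection term, and the drift tends to $-\e^{-\bar\rho t}\pi(X_t)$. By \eqref{eq:Xbd}, we can remove the localization and let $t\to\infty$. Thus $w=\mathcal J^F(\eta^*,\nu^*)$, which is (b).
\end{proof}

\section{Equilibrium with noise}\label{sec:eq}

We treat both regimes together. In case (A) we assume $K\ge1$, and positive constants $c,C$ depend only on $N,\mu,\sigma,\rho,\bar\rho$. In case (B) we assume $\sigma\le1$, and constants may depend on all data except $\sigma$. In that case we set $K=\inf_{r>r_0}a_0(r)/r$, which is positive because $\Pi_r(r,a_0)\le N^2\delta a_0/r$.

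We use a parameter $\Lambda>1$. It will be large in case (A) and close to $1$ in case (B). \emph{The constants $c,C$ never depend on $\Lambda$.}

In case (A), let $r_1=\max(r_0,2)$, and fix a smooth nondecreasing function $r\mapsto\bar r$ on $[0,\infty)$ with $\bar r\ge\max(r,1)$ and $\bar r=r$ for $r\ge2$. In case (B), let $r_1=r_0$ and $\bar r=r$. Put
\[
\omega(r)=\frac1{1+r},\qquad x_j(r)=\Lambda^ja_0(\bar r),\qquad\lambda=1-N^{-2}.
\]
By Assumption \ref{ass}, both $-\theta\Pi_x/\Pi_x$ and $r\Pi_{rx}/\Pi_x$ lie in $[N^{-2},N^2]$. Consequently
\begin{equation}\label{eq:basic}
N^{-4}\le\frac{ra_0'}{a_0}\le N^4,\qquad \frac1{\bar r}+\frac1{x_0}+\frac{x_0'}{x_0}\le C\omega,\qquad \Pi(r,x)\le Ca_0(r)^{1-\lambda}x^\lambda\ \text{ for }x\ge a_0(r).
\end{equation}
The identities $\frac{\sigma^2}2m(m+1)-\mu m=\rho$ and $\frac{\sigma^2}2(m+1)(n-1)=\delta$ give $c\le m\le C$ and $c\sigma^{-2}\le n-1\le C\sigma^{-2}$.

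The unknown of our fixed point argument is the value $\varphi$ of $v_x$ on the curve $x_3$. From $\varphi$ we obtain $a$ by solving an obstacle problem below $x_3$. The firm responds with a boundary $b>x_4$. A linear problem between $x_1$ and $b$ then returns a new value on $x_3$.

\subsection{The investor's problem in isolation}
Our reference function is the investor's value when the firm never abates. This problem is classical \cite{Ko}, and \cite[Section 5.1]{DGT} treats it for Cobb--Douglas profits. Let
\[
V(r,x)=\E\int_0^\infty\e^{-\rho t}\Pi(r,xY_t)\ud t,\qquad G=V_x+\frac{\theta V_x}{m+1}=\frac{n-1}\delta\int_1^\infty y^{-n}\Pi_x(r,xy)\ud y .
\]
The function $G$ obeys the same elasticity bounds as $\Pi_x$, and
\[
\frac{n-1}{n-1+N^2}\,\Pi_x\le\delta G\le\Pi_x .
\]
So $G(r,\hat a(r))=1$ defines a smooth function with $ca_0\le\hat a\le a_0$ and $0\le r\hat a'\le C\hat a$. In case (B), $\hat a/a_0\to1$ uniformly as $\sigma\to0$. Set
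\[
\hat v=V+\frac{\hat a}m\big(V_x(r,\hat a)-1\big)\Big(\frac x{\hat a}\Big)^{-m},\qquad \hat u=\hat v_x,\qquad\text{for }x\ge\hat a(r),
\]
and $\hat u=1$ for $x<\hat a(r)$. On $\{x\ge\hat a\}$ we have
\[
(\cL-\rho)\hat v+\Pi=0,\qquad(\theta+m)(\hat v-V)=0,\qquad(\theta+m+1)\hat u=(m+1)G .
\]
The last equation and $\hat u(r,\hat a)=1$ show that $\hat u$ is $C^1$, and that $0<\hat u<1$ and $\hat u_r\ge0$ for $x>\hat a$.

Since $\Pi(r,xy)\le(1+y)\Pi(r,x)$, the derivatives of $V$ inherit the upper bounds of Assumption \ref{ass}. Also $\hat a\le C\Pi\le Cx$ on $\{x\ge\hat a\}$. Hence, on that set,
\begin{equation}\label{eq:vhat}
|\theta^j\hat v|\le C\Pi\quad(j\le3),\qquad r|\theta^j\hat v_r|\le C\Pi\quad(j\le2).
\end{equation}
Write $\bar v(r,x)=\hat v(\bar r,x)$, $\bar u(r,x)=\hat u(\bar r,x)$, and $f=\cG\bar v+\Pi=\Pi(r,x)-\Pi(\bar r,x)+D\bar v$. By \eqref{eq:basic} and \eqref{eq:vhat},
\begin{equation}\label{eq:f}
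|f|\le C\omega x_0^{1-\lambda}x^\lambda,\qquad|f_x|+|\theta f_x|\le C\omega,\qquad\text{for }x\ge x_0(r).
\end{equation}

\begin{lemma}\label{lem:Dv}
In case {\rm(B)}, $D\hat v\ge0$ on $\{r>r_0,\ x\ge\hat a(r)\}$ for small $\sigma$.
\end{lemma}
\begin{proof}
We have
\[
(\theta+m)\hat v_r=(\theta+m)V_r=\frac2{\sigma^2}\int_1^\infty y^{-n-1}\Pi_r(r,xy)\ud y\ge\frac m\rho\,\Pi_r(r,x).
\]
The derivative $\theta\hat v_r=x\hat u_r$ is nonnegative and vanishes at $\hat a$. Therefore
\[
\hat v_r\ge\Pi_r(r,\hat a)/\rho\ge(\hat a/a_0)^{N^2}\,\Pi_r(r,a_0)/\rho .
\]
By \eqref{eq:B}, this is at least $1\ge\hat u$ for small $\sigma$.
\end{proof}

\subsection{The investor's problem near the investment boundary}
Let $M\ge1$ and $k=(n-1)/2$. We impose
\begin{equation}\label{eq:S}
\Lambda^k\ge C_*\sigma^{-4},
\end{equation}
where $C_*$ is a large constant that may also depend on $M$ and on $\min(\Lambda,2)$. Condition \eqref{eq:S} holds for large $\Lambda$ in case (A). In case (B) it holds for any fixed $\Lambda>1$ and small $\sigma$.

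Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(0,2]$ and $\chi=1$ on $[3,\infty)$. Define
\[
\Gamma=(x/x_1)^k\,\chi\big((x/a_0)^k\big),\qquad\Sigma=\{2\le(x/a_0)^k\le3\}.
\]
Then $\Gamma=\Lambda^{(j-1)k}$ on $x=x_j$ for $j\ge1$, and $D\Gamma\le0$.

The convex polynomial $y\mapsto\frac{\sigma^2}2(y+m+1)(y-n+1)$ equals $-\delta$ at $0$ and vanishes at $2k$. So it is at most $-\delta/2$ at $k$. In $(\cA-D)\Gamma$, the terms containing derivatives of $\chi$ are supported in $\Sigma$ and bounded by $Ck\Lambda^{-k}$. On $\Sigma$ we have $c\le\Pi_x\le\delta-c/k$. Since $k^2\Lambda^{-k}\le C/C_*$, we obtain
\begin{equation}\label{eq:Gamma}
\cA\Gamma\le-\tfrac\delta2\Gamma+\kappa1_\Sigma,\qquad \cA(1+\Gamma)+\Pi_x<0\quad\text{for }x>a_0(r),
\end{equation}
where $\kappa=C/C_*\le\delta/2$ is as small as we wish.

Let
\[
\cK=\{\varphi\in C(r_0,\infty):\ |\varphi(r)-\bar u(r,x_3(r))|\le M\omega(r)\},
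\]
with the topology of locally uniform convergence. For $\varphi\in\cK$ and a constant $\ell\in(0,1/2)$ chosen below, consider
\begin{equation}\label{eq:obst}
\min\{\cA u+\Pi_x,\ 1+\Gamma-u\}=0\ \text{ for }\tfrac\ell2a_0<x<x_3,\qquad u=1\ \text{ for }x\le\tfrac\ell2a_0,\qquad u=\varphi\ \text{ on }x_3 .
\end{equation}
The obstacle is raised from $1$ to $1+\Gamma$ because we do not yet know that $\varphi\le1$. We take $C_*$ so large that $\Gamma_1:=M\Lambda^{-2k}\Gamma\le\Gamma$. Then $|\varphi|\le1+M=1+\Gamma_1$ on $x_3$, and $-1-\Gamma_1$ is a subsolution.

On bounded intervals of $r$, such a problem with a smooth obstacle and compatible continuous data has a unique continuous solution in $W^{1,2}_{p,\rm loc}$ for all $p<\infty$, and comparison holds \cite[Ch.~1]{Fr}. Letting the terminal time tend to infinity gives a unique bounded solution $u$ of \eqref{eq:obst}.

\begin{lemma}\label{lem:obst}
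There are constants $\ell,c,C_1$, independent of $M$ and $\Lambda$, such that under \eqref{eq:S} the following holds for all $\varphi\in\cK$.
\begin{itemize}
\item[(i)] $|u-\bar u|\le C_1\omega$ on $x=x_1$.
\item[(ii)] There is a smooth $a$ with $a'>0$ and $\ell a_0\le a<a_0$ such that $u=1$ for $x\le a$, $u<1$ for $a<x\le a_0$, and $\cA u+\Pi_x=0$ for $a<x<x_3$. Moreover $u$ is $C^1$ on $\{x<x_3\}$.
\item[(iii)] $a'\ge cK\Lambda^{-2N^2}$ on $(r_1,\infty)$.
\item[(iv)] In case {\rm(B)}, $a/a_0\to1$ as $\sigma\to0$, uniformly in $r$ and $\varphi$.
\item[(v)] Both $u$ and $a$ depend continuously on $\varphi$, locally uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: location of the contact set.} Comparison gives $u\ge-1-\Gamma_1$. We have $u\le1$ for $x\le a_0$, and $1+\Gamma_1$ is a supersolution for $x>a_0$. So $|u|\le1+\Gamma_1$.

By \eqref{eq:Gamma}, the contact set $\{u=1+\Gamma\}$ has measure zero in $\{x>a_0\}$. Thus $\cA(1+\Gamma-u)<0$ there, and there is no interior contact. Hopf's lemma and continuity of $u_x$ exclude contact on $x=a_0$.

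Let $\zeta$ be a smooth nondecreasing function of $\xi=x/a_0(r)$, equal to $0$ for $\xi\le\ell$ and to $1$ near $\xi=1$. Since $D\zeta\le0$,
\[
\cA(1-2\zeta)+\Pi_x\ge\Pi_x-\delta-\sigma^2\xi^2\zeta''-2(\mu+\sigma^2)\xi\zeta' .
\]
For $\xi\le1$ we have $\Pi_x\ge\delta\xi^{-1/N^2}$. So the right-hand side is nonnegative there for $\zeta(\xi)=\chi(2\xi/\ell)$ and a small constant $\ell$, which we now fix. Comparison on $\{x\le a_0\}$ gives $u\ge1-2\zeta$, hence $u=1$ for $x\le\ell a_0$.

In case (B), where $\mu<0$, any fixed $\zeta$ as above works for small $\sigma$. Once (ii) is known, this proves (iv).

\emph{Step 2: comparison with $\bar u$.} We claim that
\begin{equation}\label{eq:uubar}
|u-\bar u|\le C\omega(1+\Gamma_1).
\end{equation}
For $r_0<r\le r_1$ this follows from Step 1, since then $\omega\ge1/3$. For $r>r_1$ we have $\bar u=\hat u$ and
\[
\cA\hat u+\Pi_x=(\Pi_x-\delta)1_{\{x<\hat a\}}+D\hat u,\qquad|D\hat u|\le C\omega,\qquad\cA\big(\omega(1+\Gamma_1)\big)\le-\tfrac\delta2\omega .
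\]
So $\hat u-C\omega(1+\Gamma_1)$ is a subsolution of \eqref{eq:obst} for large $C$. The function $\hat u+C\omega(1+\Gamma_1)$ is a supersolution on $\{x>\hat a\}$, and it dominates $u$ on $\{x\le\hat a\}$ and on $x_3$. This proves \eqref{eq:uubar}. Since $\Gamma_1\le1$ on $x_1$, (i) follows.

Between $x_1$ and $x_3$ we have $\cA(u-\bar u)=-f_x$ and $|u-\bar u|\le CM\omega$. Use the variable $y=\log(x/x_2(r))$, and rescale $r$ and $y$ by $\sigma^2$. The equation becomes uniformly parabolic, with coefficients and their $y$-derivatives bounded by $C$. Apply interior $W^{1,2}_p$ estimates to $u-\bar u$ and to its $y$-derivative, using \eqref{eq:f}, and recover the $r$-derivative from the equation. This gives
\begin{equation}\label{eq:x2}
|\theta u|+|u_r|/\omega\le C'\sigma^{-2}\le\tfrac12\Lambda^k\qquad\text{for }|y|\le\tfrac12\log\min(\Lambda,2).
\end{equation}
Here $C'$ depends also on $M$ and $\min(\Lambda,2)$, and the last inequality follows from \eqref{eq:S}.

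\emph{Step 3: a gradient bound.} Let $P=\{x<x_2,\ u<1+\Gamma\}$. We show that
\begin{equation}\label{eq:grad}
-\theta u\le C(1+\Gamma)\qquad\text{for }r>r_1,\ x\le x_2 .
\end{equation}
Outside $P$ and below $x_2$ we have $\theta u=0$. On $P$ we have $(\cA+1/x)\theta u=-\theta\Pi_x\le C$, and $1/x\le C\omega$ for $r>r_1$.

Set $Z=-\e^{-A\omega}\theta u$, with a constant $A$ so large that $A\omega^2-C\omega\ge-\delta/4$. Then $(\cA+\delta/4)Z\ge-C$ where $Z>0$. Also $(\cA+\delta/4)(1+\Gamma)\le-\delta/4$. The function $Z$ is bounded by interior estimates, and $Z\le\Gamma$ on $x_2$ by \eqref{eq:x2}. Comparison gives \eqref{eq:grad}.

\emph{Step 4: monotonicity.} We treat two choices at once: $\varepsilon=0$ with $r'>r_0$, and $\varepsilon=c\Lambda^{-2N^2}$ with $r'>r_1$ and $c$ small. For small $t>0$ and $r\ge r'$, let
\[
\Phi(r,x)=(r-t,\,x\e^{-\varepsilon t\omega(r)}),\qquad\Delta=(u-u\circ\Phi)/t .
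\]
A direct calculation gives
\[
\cA(u\circ\Phi)=(\cA u)\circ\Phi+\Big[\varepsilon t\omega^2+\frac{\e^{\varepsilon t\omega}-1}x\Big](\theta u)\circ\Phi .
\]
On $P$ the bracket lies in $[0,C\varepsilon t\omega]$. The elasticity bounds give $\Pi_x-\Pi_x\circ\Phi\ge t\omega\Pi_x/(4N^2)$ for $\varepsilon\le N^{-4}/2$ and small $t$.

We have $\cA u\ge-\Pi_x$ everywhere, with equality on $P$. Together with \eqref{eq:Gamma} and \eqref{eq:grad}, this gives on $P$, for small $t$,
\[
\cA(\Delta+\omega\Gamma)\le\omega\Big(-\frac{\Pi_x}{4N^2}+C\varepsilon(1+\Gamma)-\frac\delta2\Gamma+\kappa1_\Sigma\Big)\le0 .
\]
The last inequality holds because $\kappa$ is small compared with $\Pi_x$ on $\Sigma$, and $\Pi_x\ge\delta\Lambda^{-2N^2}$ on $P\cap\{r>r_1\}$.

On $x_2$ we have $\Delta+\omega\Gamma\ge0$ by \eqref{eq:x2}. On the contact set $u=1\ge u\circ\Phi$, since $\Gamma\circ\Phi=0$ there for small $t$. The maximum principle gives $\Delta\ge-\omega\Gamma$. Letting $t\to0$, we obtain, a.e.\ on $\{x<a_0\}$,
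\begin{equation}\label{eq:monot}
u_r\ge0\quad\text{for }r>r_0,\qquad u_r+\varepsilon\omega\theta u\ge0\quad\text{for }r>r_1 .
\end{equation}

\emph{Step 5: the boundary.} Let $U=1-u$. On $\{U>0,\ x<a_0\}$,
\begin{equation}\label{eq:U}
\tfrac12\sigma^2x^2U_{xx}+\big((\mu+\sigma^2)x-1\big)U_x=\Pi_x-\delta+\delta U-U_r\ge\Pi_x-\delta>0 .
\end{equation}
So $U(r,\cdot)$ has no positive local maximum below $a_0(r)$. With Step 1, its zero set in $(0,a_0(r)]$ is an interval $(0,a(r)]$, where $\ell a_0\le a<a_0$. The function $a$ is upper semicontinuous, and nondecreasing by \eqref{eq:monot}. Hence it is right-continuous.

Suppose that $a(r-)<a(r)$. Then $\cA U=\Pi_x-\delta$ to the left of the segment $\{r\}\times(a(r-),a(r))$. The function $U$ vanishes on that segment and is smooth up to it. Thus $U_r=\Pi_x-\delta>0$ on the segment, which contradicts $U\ge0$ to its left. So $a$ is continuous.

By \eqref{eq:U} and continuity of $U_x$, the function $U$ is convex in $x$ near the graph of $a$. Lemma \ref{lem:reg}, with $x$ reversed, shows that $a$ is smooth and that $u$ is smooth up to it. In particular $u$ is $C^1$. Since $\cA u_r=-\Pi_{rx}<0$, Hopf's lemma gives $u_{rx}>0$ at $a(r)+$. Hence $a'=-u_{rx}/u_{xx}>0$, and (ii) is proved.

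A curve $x=\text{const}\cdot(1+r)^\varepsilon$ that starts below $a_0$ stays below $a_0$. By \eqref{eq:monot}, for $r>r_1$ it cannot leave the contact set. So $a'\ge\varepsilon\omega a\ge c\varepsilon K$, which is (iii).

\emph{Step 6: continuity.} Let $\varphi_i\to\varphi$. Comparison, using small multiples of $\e^{\delta r/2}$, gives $u_i\to u$ locally uniformly. Hence $\limsup a_i\le a$.

Suppose that $a_i(r)\le x<a(r)$ along a subsequence. By monotonicity of $a_i$, the functions $u_i$ solve the linear equation on $\{(s,y):s<r,\ x<y<x_3(s)\}$, and so does $u$. This set meets the interior of the contact set of $u$, where $\cA u+\Pi_x=\Pi_x-\delta>0$. This is a contradiction. So $a_i\to a$ pointwise, and locally uniformly because the $a_i$ are monotone and $a$ is continuous.
\end{proof}

\subsection{Separation of the two boundaries}

\begin{lemma}\label{lem:sep}
Let $a$ be given by Lemma \ref{lem:obst} and $b$ by Proposition \ref{prop:firm}. Then $b>x_4$ on $(r_0,\infty)$, for all $\varphi\in\cK$, provided that:
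\begin{itemize}
\item in case {\rm(A)}, $\Lambda\ge2$ and $K$ is large enough given $\Lambda$;
\item in case {\rm(B)}, $\Lambda\le2$ is close enough to $1$ and $\sigma$ is small enough given $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_*=\inf\{r>r_0:b>x_4\text{ on }(r,\infty)\}$, with $\inf\emptyset=\infty$. We first prove that
\begin{equation}\label{eq:wr}
w_r\ge c_\Lambda K\qquad\text{a.e.\ on }\{r>\min(r_1,r_*),\ a<x<x_5\},
\end{equation}
where $c_\Lambda>0$ may depend on $\Lambda$ in case (A) but not in case (B).

Fix $(r,x)$ in this set. If $r>r_1$, let $\eta$ be any control. Otherwise we are in case (A) with $r_*<r\le2$, and we let $\eta$ be the optimal control from Proposition \ref{prop:firm}(iii).

Let $\mu_0=1$ in case (A) and $\mu_0=|\mu|$ in case (B). Put $t_1=3+\log\Lambda$, and define $T$ by $\e^{4-\mu_0(T-t_1)}\Lambda^5=\ell/2$. Consider the event
\[
\mathcal E=\{|\log Y_t+\mu_0t|\le1\ \text{ for }t\le T+1\}.
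\]
It has positive probability. In case (B), $T\le C$ and $\mathbb P(\mathcal E)\ge1/2$ for small $\sigma$. On $\mathcal E$, \eqref{eq:Xbd} gives
\[
X_t\le\max\{\e^{1-\mu_0t}x_5(r),\ \e^2a_0(R_t)\},\qquad t\le T+1 .
\]
If $r\le r_1$, it follows that $X_t\le x_4(R_t)<b(R_t)$, and hence $\eta_t=1$, on $[t_1-2,t_1]$. So in all cases, on $\mathcal E$,
\[
R_{t_1}>r_1,\qquad X_{t_1}\le\e^2\Lambda^5\ell^{-1}a(R_{t_1}).
\]
If $X$ did not touch $a(R)$ during $[t_1,T]$, we would have $X_T\le X_{t_1}Y_T/Y_{t_1}\le a(R_{t_1})/2$, which is impossible. So for $t\in[T,T+1]$, the last contact time $s\le t$ satisfies $s\ge t_1$.

Let $\tilde X$ be the reflected process started from $(r+d,x)$, $d>0$, with the same control $\eta$. Then $\tilde X\ge X$ always, and $(\tilde X-X)/Y$ is nondecreasing on $[s,t]$. By Lemma \ref{lem:obst}(iii), on $\mathcal E$,
\[
\tilde X_t-X_t\ge\frac{Y_t}{Y_s}\big(a(R_s+d)-a(R_s)\big)\ge c\,\e^{-2-\mu_0(T+1)}\Lambda^{-2N^2}Kd .
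\]
Since $\pi'\ge1/N$, we get $w(r+d,x)\ge\mathcal J^F(\eta,\nu^a[\eta])+c_\Lambda Kd$. As $\eta$ was either arbitrary or optimal, \eqref{eq:wr} follows.

In case (A), $w_x\le N/(\bar\rho-\mu)<c_\Lambda K$ for large $K$.

In case (B), take $\sigma$ so small that $a\ge a_0/\Lambda$, and let $\tau=\inf\{t:Y_t\le\Lambda^{-6}\}$. By \eqref{eq:refl}, $X_t$ does not depend on $x\in(0,x_5(r)]$ for $t\ge\tau$. Dynkin's formula for $Y$ therefore gives
\[
w_x\le N\,\E\int_0^\tau Y_t\ud t\le N(1-\Lambda^{-6})/|\mu|\qquad\text{for }x<x_5 .
\]
This is smaller than $c_\Lambda K$ when $\Lambda$ is close to $1$.

In both cases $Dw>0$ a.e.\ on the set in \eqref{eq:wr}. So $b\ge x_5$ on $(\min(r_1,r_*),\infty)$. This gives $r_*\le r_1$, and then $r_*=r_0$ by continuity of $b$.
\end{proof}

\subsection{The investor's problem near the abatement boundary}
Above $b$ nobody acts, so $v-V$ should be a multiple of $x^{-m}$. This leads to a Robin condition on $b$.

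\begin{lemma}\label{lem:lin}
Let $b>x_4$ and $\psi$ be smooth, with $|\psi(r)-\bar u(r,x_1(r))|\le C_1\omega(r)$. There is a unique smooth function $v$ on $\{x_1\le x\le b\}$ such that
\[
\cG v+\Pi=0,\qquad v_x=\psi\ \text{ on }x_1,\qquad(\theta+m)(v-V)=0\ \text{ on }b,
\]
and
\begin{equation}\label{eq:lin}
|v-\bar v|\le C\omega x_1^{1-\lambda}x^\lambda,\qquad|v_x-\bar u|\le C_2\omega .
\end{equation}
The constants $C,C_2$ do not depend on $M,\Lambda,b,\psi$. The map $(\psi,b)\mapsto v$ is continuous for locally uniform convergence.
\end{lemma}

\begin{proof}
With $\xi=x/x_1\ge1$ and a constant $A$, let
\[
\Psi=\omega\e^{A\omega}x_1\big(\xi^\lambda+\tfrac2m\xi^{-m}\big).
\]
We have $(\cL-\rho)x^\lambda\le-\min(\rho,\delta)x^\lambda$ and $(\cL-\rho)x^{-m}=0$. With \eqref{eq:basic}, this gives
\[
\cG\Psi\le(-2c+C\omega-A\omega^2)\Psi\le-c\Psi
\]
for a large fixed $A$. Moreover $\Psi_x\le-\omega$ on $x_1$ and $(\theta+m)\Psi\ge c\Psi$, and $\Psi$ is comparable to $\omega x_1^{1-\lambda}x^\lambda$.

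The difference $z=v-\bar v$ must solve
\[
\cG z=-f,\qquad z_x=\psi-\bar u\ \text{ on }x_1,\qquad(\theta+m)z=(\theta+m)\big(V(r,\cdot)-V(\bar r,\cdot)\big)\ \text{ on }b .
\]
The three data are bounded by $C\Psi$, $C_1\omega$ and $C\Psi$, respectively. Multiply them by a smooth cutoff in $r$, and solve with $z=0$ for large $r$. Comparison gives $|z|\le C\Psi$.

The boundary conditions then give $|z_x|\le C\omega$ on both $x_1$ and $b$. We have $\cA\omega\le-\delta\omega$, and $|\cA z_x|\le C\omega$ by \eqref{eq:f}. A second comparison gives $|z_x|\le C_2\omega$. Local Schauder estimates allow us to remove the cutoff. Uniqueness follows from the supersolution $\e^{cr/2}\Psi$.

Let $(\psi_i,b_i)\to(\psi,b)$, and extend $v$ smoothly across $b$. On any compact interval $[r',T]$, the function $v$ solves the $i$-th problem up to errors that tend to zero uniformly. Comparison yields $|v_i-v|\le(o(1)+C\e^{c(r-T)/2})\Psi$. Let $i\to\infty$ and then $T\to\infty$.
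\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: choice of parameters.} Put $M=\max(1,C_2)$.

In case (A), choose $\Lambda\ge2$ so large that \eqref{eq:S} holds and that the bound in \eqref{eq:caseA} below is less than $1$. Then choose $K$ by Lemma \ref{lem:sep}.

In case (B), choose $\Lambda$ by Lemma \ref{lem:sep}. Then choose $\sigma_0$ so that \eqref{eq:S} and Lemmas \ref{lem:Dv} and \ref{lem:sep} apply for $\sigma\le\sigma_0$.

\emph{Step 2: the fixed point.} Given $\varphi\in\cK$, Lemma \ref{lem:obst} gives $(u,a)$, and Proposition \ref{prop:firm} gives $b$. By Lemma \ref{lem:sep}, $b>x_4>a$, so $b$ is smooth. Apply Lemma \ref{lem:lin} with $\psi(r)=u(r,x_1(r))$, and set
\[
(\mathcal T\varphi)(r)=v_x(r,x_3(r)).
\]
By \eqref{eq:lin}, $\mathcal T$ maps the closed convex set $\cK$ into itself. Interior estimates on $\{x_1<x<x_4\}$ show that its range is relatively compact. Together with the continuity statements proved above, they also show that $\mathcal T$ is continuous. The Schauder--Tychonoff theorem gives a fixed point.

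At the fixed point, $u$ and $v_x$ are bounded solutions of the same linear equation between $x_1$ and $x_3$, and they agree on both curves. Hence they coincide there. Extend $v$ below $x_1$ by requiring $v_x=u$, and above $b$ by
\begin{equation}\label{eq:ext}
v(r,x)=V(r,x)+(v-V)(r,b(r))\,\big(x/b(r)\big)^{-m}.
\end{equation}
The Robin condition makes $v_x$ continuous across $b$. Since $b$ is smooth, $v_r$ is continuous too. So $v$ has the stated regularity, and $(\cL-\rho)v+\Pi=0$ above $b$.

Below $b$, the function $\Theta=\cG v+\Pi$ vanishes for $x>x_1$ and satisfies $\Theta_x=(\Pi_x-\delta)1_{\{x<a\}}$. Thus $\Theta=0$ for $a\le x<b$, and $\Theta<0$ for $x<a$.

\emph{Step 3: the gradient constraint.} We first show that $v_x<1$ for $x\ge b$.

In case (A), \eqref{eq:basic}, \eqref{eq:vhat} and \eqref{eq:lin} give $|v|+V\le Cx_1^{1-\lambda}b^\lambda$ on the graph of $b$. By \eqref{eq:ext},
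\begin{equation}\label{eq:caseA}
|v_x|\le C(x_1/b)^{1-\lambda}\le C\Lambda^{-3(1-\lambda)}\qquad\text{for }x\ge b .
\end{equation}
This is less than $1$ by the choice of $\Lambda$.

In case (B), consider $z=v-\hat v$ on $\{\hat a\le x\le b\}$. By Lemma \ref{lem:Dv}, $\cG z=\Theta-D\hat v\le0$. Also $z_x=u-1\le0$ on $\hat a$, and $(\theta+m)z=0$ on $b$. Let $\hat\Psi$ be the barrier of Lemma \ref{lem:lin} with $\hat a$ in place of $x_1$. Then $|z|/\hat\Psi$ grows at most linearly in $r$. Comparison with small multiples of $-\e^{cr/2}\hat\Psi$ gives $z\ge0$. Hence $v-\hat v$ is a nonnegative multiple of $x^{-m}$ above $b$, and $v_x\le\hat u<1$ there.

In both cases, $1-v_x$ is bounded on $\{a_0\le x\le b\}$ and positive on both sides. Inside, $\cA(1-v_x)=\Pi_x-\delta<0$, so $1-v_x>0$. With Lemma \ref{lem:obst}(ii), we get $v_x<1$ for all $x>a$. This proves \eqref{eq:v} and identifies $\{v_x=1\}$.

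\emph{Step 4: verification.} Proposition \ref{prop:firm}(iii) gives the claims about $w$ and conditions (a), (b). For (c), let $(\eta,\nu)$ satisfy \eqref{eq:fb} and $X\ge0$.

The function $v$ is affine in $x$ near $x=0$, and $|v|$ is bounded by a multiple of $x$ plus a polynomial in $r$. By the occupation time formula, the semimartingale $X-b(R)$ spends no time at $0$. So It\^o's formula holds for $v$, by mollification.

From $X_t\le Y_t(x+\int_{[0,t]}Y_s^{-1}\ud\nu_s)$ we obtain $\E\sup_{t\le T}X_t<\infty$ and
\[
\e^{-\rho T}\E X_T\le x\e^{-\delta T}+\E\int_{[0,T]}\e^{-\delta(T-t)}\e^{-\rho t}\ud\nu_t\longrightarrow0\qquad\text{as }T\to\infty .
\]
Localization and \eqref{eq:v} give
\[
v(r,x)\ge\E\Big[\int_{[0,T]}\e^{-\rho t}\big(\Pi(R_t,X_t)\ud t-\ud\nu_t\big)+\e^{-\rho T}v(R_T,X_T)\Big].
\]
Letting $T\to\infty$ yields $v\ge\mathcal J^I(\eta,\nu)$. For $(\eta^*,\nu^*)$ equality holds, because the state stays in $\{x\ge a\}$ and investment takes place only where $v_x=1$. This proves (c).\qed

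\section{The zero-noise limit}\label{sec:limit}

\begin{proof}[\bf Proof of Theorem \ref{thm:limit}]
The first claim is Lemma \ref{lem:obst}(iv). Assume \eqref{eq:mono}. We use these facts from \cite[Proposition 5 and its proof]{DGT}. The function $w_0$ is the firm's value against reflection at $a_0$ when $\sigma=0$. On $\{x\ge a_0\}$ it is $C^1$ and solves \eqref{eq:w} with $\sigma=0$, and $Dw_0$ has the sign of $b_0(r)-x$.

Compare \eqref{eq:refl} for $(\sigma,a^\sigma)$ and for $(0,a_0)$, along the same control. The difference tends to zero in $L^1(\e^{-\bar\rho t}\ud t\otimes\ud\mathbb P)$, uniformly in $\eta$ and locally uniformly in $(r,x)$. Random controls do not improve the deterministic value. Hence $w^\sigma\to w_0$ locally uniformly. By convexity the $x$-derivatives converge locally uniformly too, and likewise for $W^\sigma\to W_0$.

As $\sigma\to0$ we have $\bar m\to m_0=\bar\rho/|\mu|$ and $\sigma^2\bar n/2\to|\mu|$. So, locally uniformly on $\{x>a_0\}$,
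\[
q^\sigma\to q_0:=(\theta+m_0)(w_0-W_0)=(Dw_0)^+/|\mu| .
\]
Let $\sigma_i\to0$ and $r_i\to r>r_0$. Since $q_0>0$ below $b_0$, we get $\liminf b^{\sigma_i}(r_i)\ge b_0(r)$.

Suppose that $b^{\sigma_i}(r_i)>x'>x>b_0(r)$ along a subsequence. Multiply \eqref{eq:nondeg} by $x^{\bar n}$. The probability densities $\bar nx^{\bar n}y^{-\bar n-1}$ on $(x,\infty)$ concentrate at $x$, so in the limit
\[
0=q_0(r,x)\ge\big(\partial_xw_0(r,x')-\partial_xw_0(r,x)\big)/|\mu| .
\]
Above $b_0$, the function $w_0-W_0$ is a multiple of $x^{-m_0}$. The multiple is positive, because for $\mu<0$ the boundary $a_0$ is reached even without abatement. So $w_0$ is strictly convex there and the right-hand side is positive, a contradiction. Hence $b^{\sigma_i}(r_i)\to b_0(r)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:ex}]
Here $a_0(r)=Ar$ for some $A>0$, and $\Pi(r,a_0(r))-\delta a_0(r)=gr$, where $g=\Pi_r(r,a_0(r))<\rho$.

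Let $v_1(r,x)$ be the investor's payoff under permanent abatement and reflection at $a_0$. It is continuous in $x$ and does not depend on $\bar\rho$. Integration by parts gives
\[
v_1(r,Ar)=Ar+\int_0^\infty\e^{-\rho t}\big(g(r+t)-1\big)\ud t=Ar+\frac{gr}\rho-\frac{\rho-g}{\rho^2}.
\]
If the firm does not abate, holding $X$ constant at $x$ pays $v_2(r,x)=(\Pi(r,x)-|\mu|x)/\rho$. Since $v_2(r,Ar)=Ar+gr/\rho$, we have $v_2>v_1$ for $x$ near $Ar$.

By \cite[Propositions 3 and 4]{DGT}, the time $\tau$ needed to reach $a_0$ from $(r,b_0(r))$ under full abatement solves
\[
A\int_\tau^\infty\e^{-\bar\rho t}\ud t=\int_0^\tau\e^{-(\bar\rho+|\mu|)t}\ud t .
\]
Thus $\tau\to0$ and $b_0(r)\to Ar$ as $\bar\rho\to\infty$. The investor's payoff $v_0(r,x)$ under $(a_0,b_0)$ tends to $v_1(r,b_0(r))$ as $x\downarrow b_0(r)$. So for large $\bar\rho$ we have $v_2>v_0$ at points slightly above $b_0(r)$. At such a point, holding $X$ constant satisfies \eqref{eq:fb} with $\eta=0$, and it is a profitable deviation.
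\end{proof}

Above $b_0$ we have $|\mu|x\,\partial_xv_0=\Pi-\rho v_0$. So the inequality $v_2>v_0$ is equivalent to $\partial_xv_0>1$, which is the failure of the gradient constraint mentioned after Proposition \ref{prop:ex}.

\section{Conclusions}\label{sec:concl}

Under Assumption \ref{ass} and either (A) or (B), the two-boundary structure seen numerically in \cite{DGT} is that of a Markov perfect equilibrium of the diffusive game. In this equilibrium the investor waits for a strictly lower capacity than without noise, and her boundary still rises with abatement. In regime (B), under \eqref{eq:mono}, the deterministic equilibrium is the limit of these equilibria.

Our constants $K$ and $\sigma_0$ are not explicit, so we do not claim that the particular diffusive simulations of \cite{DGT} fall within the theorem. Uniqueness, monotonicity of $b$, and existence outside the two regimes remain open. Proposition \ref{prop:ex} suggests that when \eqref{eq:B} fails, equilibria may involve investment whose purpose is to prevent abatement.

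\appendix
\section{Regularity of free boundaries}

\begin{lemma}\label{lem:reg}
Let $\cP=\partial_r+A_2\partial_{xx}+A_1\partial_x+A_0$, with smooth coefficients depending only on $x$ and $A_2>0$. Let $g$ be continuous on an open interval. Near its graph, let $Q\in W^{1,2}_{2,\rm loc}$ be continuous, nonnegative and convex in $x$, with
\[
\{Q>0\}=\{x<g(r)\},\qquad\cP Q=F1_{\{Q>0\}},
\]
where $F$ is positive and locally Lipschitz. Assume that, on $\{Q>0\}$, the derivatives $F_r$ and $F_x$ are given by smooth functions of $(r,x,F,Q,Q_x)$. Then $g$ is smooth, and $Q$ and $F$ are smooth on $\{x\le g(r)\}$.
\end{lemma}

\begin{proof}
All estimates are local. Since $\cP Q$ is bounded, $Q\in W^{1,2}_p$ for all $p<\infty$, and $Q_x$ is continuous. For small $t$ of either sign, let
\[
\Delta=\big(Q(r+t,x)-Q(r,x)\big)/|t| .
\]
Then $\cP\Delta\le C$ on $\{Q>0\}$, and $\Delta\ge0$ on $\{Q=0\}$. Hence $\cP\Delta^-\ge-C$ weakly. As $\Delta$ is bounded in $L^2$, the local maximum estimate for weak subsolutions \cite[Ch.~VI]{Li} bounds $\Delta^-$ uniformly in $t$. So $Q_r$ is bounded, and then so is $Q_{xx}$.

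It follows that $\cP Q_x$ is bounded on $\{Q>0\}$. Since $F>0$, the function $\psi=-Q_x-M_0Q$ satisfies $\cP\psi\le-1$ there for large $M_0$. On the strip $\{g-d\le x<g\}$, convexity gives $0<Q\le-dQ_x$. So for small $d$ we have $-Q_x\ge\psi\ge-Q_x/2>0$ on the strip.

For $s$ in a compact interval, consider
\[
\Delta+M_1(r-s)+M_2\psi\qquad\text{on }\{s<r<s+d,\ g-d<x<g\}.
\]
This function is nonnegative on $x=g$. Choose $M_1$ so that it is nonnegative on $r=s+d$. Then choose $M_2$ so that it is a supersolution and is nonnegative on $x=g-d$. Both choices are uniform in $s$ and $t$. The maximum principle gives $\Delta\ge-M_2\psi$ at $r=s$. Letting $t\to0$ with both signs, we obtain
\[
|Q_r|\le-M_2Q_x\qquad\text{on the strip.}
\]
So $Q$ is nonincreasing in the directions $(\pm1,M_2)$. Hence $g$ is Lipschitz. The same inequality shows that $Q_r\to0$ at the graph.

Flatten the boundary by the coordinates $(r,x-g(r))$. The functions $Q$, $Q_x$ and $Q_r$ vanish continuously on the flat boundary, and $\cP$ maps each of them to a bounded function. So they belong to $W^{1,2}_p$ up to the boundary for all $p<\infty$. Thus $Q_{xx}$ and $Q_{rx}$ are H\"older continuous up to the boundary, where $Q_{xx}=F/A_2>0$. Differentiating $Q_x(r,g(r))=0$ shows that
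\[
g'=-Q_{rx}/Q_{xx}
\]
is H\"older continuous.

Let $H^l$, for noninteger $l>0$, denote the parabolic H\"older space up to the flat boundary. Suppose that $g'\in C^{l/2}$ and $F,Q,Q_x\in H^l$. Then $F_r,F_x\in H^l$ by hypothesis. Schauder estimates give $Q,Q_r,Q_x\in H^{l+2}$. Hence $F\in H^{l+1}$ and $g'\in C^{(l+1)/2}$. Induction completes the proof.
\end{proof}

\end{document}
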